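\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[allcolors=blue,colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathrm{Reg}_K}
\newcommand{\dotp}{\boldsymbol{\cdot}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of $\sqrt{K}$ Regret for Online MDPs\\ with Aggregate Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Cohen, Kaplan, Koren and Mansour that a
polynomial-time learner can achieve $O(\sqrt K)$ expected regret over $K$ episodes of a
finite-horizon MDP when the dynamics are unknown, the losses are adversarial, and each
episode reveals only its trajectory and its total loss.

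Our algorithm keeps one number for every state and every state-action pair at each time
step. It overwrites the numbers along the observed trajectory, shrinks all of them by a fixed
factor, and feeds them to exponential weights. It estimates no probabilities. The analysis
consists of one identity, two telescoping sums and the basic bound for exponential weights.
It yields regret at most $7H^{7/2}\sqrt{|S||A|K\log|A|}$, with no logarithmic factor in $K$.
\end{abstract}

\section{Introduction}

In a finite-horizon Markov Decision Process, an agent takes $H$ actions from a set $A$ while
moving at random through a set of states $S$, and pays a loss at every step. In the online
version this is repeated for $K$ episodes, with losses set by an adversary, and the agent
competes with the best single policy.

This paper concerns \emph{aggregate bandit feedback}, under which the agent sees its
trajectory but is told only the sum of its $H$ losses. \citet{cohen2021} showed that, even
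with unknown dynamics, a polynomial-time algorithm has expected regret
$\poly(H,|S|,|A|)\,O(\sqrt K)$. (Their Theorem~2 is stated in this form; the version proved in
their appendix allows factors logarithmic in $K$.) Their proof splits the episodes into
epochs, builds a confidence polytope for each, and solves a distorted linear bandit problem
over it using a self-concordant barrier and increasing learning rates.

Several other proofs are now known. All of them must compensate for the fact that a state
yields feedback only when it is visited, which happens with an unknown and changing
probability. \citet{lancewicki2025} and \citet{ito2025} divide the observed loss by an upper
confidence bound on this probability. This requires confidence sets for the dynamics, a bound
on how their widths accumulate, and control of the variance of the resulting estimates.
\citet{levy2026}, whose work is the closest to ours, avoid a model of the dynamics. They
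freeze the policy of each state over nested blocks of episodes and normalize by visit counts.
This requires a high-probability classification of the states by visit frequency, a stability
analysis of log-barrier updates, and a coupling argument for the bias of the normalization.

We do not reweight the observations at all. Instead, we keep reusing each observation until the
next visit replaces it. A state visited with probability $\mu$ holds an observation for about
$1/\mu$ episodes, so the reuse supplies the importance weight. We also let the stored values
decay at least as fast as any visit probability can. The ratio of a stored value to its visit
probability is then a potential function, and it shows in one line that the stored values are
optimistic on average.

\subsection{Summary of Contributions}

\begin{itemize}
\item We give a self-contained proof of the main theorem of \citet{cohen2021}. It uses no
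concentration inequality, confidence set, epoch or block schedule, bonus function or barrier,
and it needs no separate treatment of rarely visited states.
\item The proof gives the theorem as literally stated, without logarithmic factors in $K$. The
expected regret is at most $7H^{7/2}\sqrt{|S||A|K\log|A|}$, and each episode takes
$O(H|S||A|)$ operations.
\end{itemize}

Section~\ref{sec:setup} states the problem and the theorem and explains the approach.
Section~\ref{sec:algorithm} contains the algorithm and its complete analysis.

\subsection{Additional Related Work}

Aggregate feedback was first studied by \citet{efroni2021}, for stochastic losses. For
adversarial losses, \citet{lancewicki2025} prove an upper bound with leading term
$\wt O(H^3|S|\sqrt{|A|K})$ and a lower bound of $\Omega(H^2\sqrt{|S||A|K})$. The bound of
\citet{levy2026} is $\wt O(H^{13/4}\sqrt{|S||A|K})$ in our notation. Both upper bounds hold with
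high probability and have a smaller power of $H$ than ours. Like \citet{cohen2021}, we bound
only the expectation. \citet{liu2026} treat aggregate feedback in linear MDPs.

Several of our ingredients come from earlier work. Running an experts algorithm at every state
goes back to \citet{evendar2009}, and our regret decomposition is a variant of those of
\citet{cai2020} and \citet{shani2020}. \citet{lancewicki2025} observed that the loss incurred
before a state does not affect the comparison between its actions. Charging the total loss
positively to actions and negatively to states, with a constant shift, is due to
\citet{maiti2025} for shortest paths and was carried over to MDPs by \citet{ito2025}.

Using a waiting time as an inverse probability is the idea of geometric resampling
\citep{neu2016}. \citet{kulkarni2026} apply it to the future episodes of a slowly changing
policy, by means of rejection sampling and delayed updates. \citet{levy2026} pay for the drift
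of the policy with a multiplicative discount, and the comparison of trajectory probabilities in
our Lemma~\ref{lem:stable} also appears there. Our table update is a SARSA step
\citep{rummery1994} with step size one, and the decay resembles the recency bonus of
\citet{sutton1990}. To our knowledge, the new elements are the use of such a decaying table as
the loss sequence of exponential weights, and its analysis in Lemma~\ref{lem:telescope}.

\section{Preliminaries}

\paragraph{Finite-Horizon MDPs.}
Fix finite sets $S$ and $A$, a start state $s_1\in S$, a horizon $H$, and transition
probabilities $P(s'\mid s,a,h)$. We assume $|A|\ge2$, as otherwise there is only one policy.
A policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ over $A$ to every
$x\in X:=[H]\times S$. Writing $x_h=(h,s_h)$, it generates the trajectory
$(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ with probability
\begin{equation}\label{eq:trajectory}
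  \prod_{h=1}^H \pi(a_h\mid x_h)\,P(s_{h+1}\mid s_h,a_h,h).
\end{equation}
Under a loss function $\ell:[H]\times S\times A\times S\to[0,1]$, the total loss of the
trajectory is $\sum_{h=1}^H\ell(h,s_h,a_h,s_{h+1})\in[0,H]$. Every function $f$ on $X$ is
extended by $f(H+1,s)=0$. For $x=(h,s)$ we write
$Pf(x,a)=\sum_{s'}P(s'\mid s,a,h)f(h+1,s')$.

\paragraph{Occupancy Measures.}
We call the elements of $X$ \emph{state nodes} and those of $X\times A$ \emph{action nodes}.
The letter $x$ denotes a state node, and $v$ a node of either kind. There are
$N=H|S|(|A|+1)\le\frac32H|S||A|$ nodes. A trajectory \emph{visits} the nodes $x_h$ and
$(x_h,a_h)$ for $h\in[H]$, and $\mu^\pi(v)$ is the probability that a trajectory of $\pi$
visits $v$. Note that $\sum_x\mu^\pi(x)=H$.

A node is \emph{reachable} if $\mu^\pi(v)>0$ for some $\pi$. By \eqref{eq:trajectory}, a policy
that gives every action positive probability has $\mu^\pi(v)>0$ at every reachable node.
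Unreachable nodes are ignored throughout the analysis. The algorithm need not know which they
are.

\paragraph{Exponential Weights.}
We use the following standard guarantee for the Hedge algorithm of \citet{freund1997}. Its
short proof is in Appendix~\ref{app:proofs}. Logarithms are natural.

\begin{lemma}\label{lem:hedge}
Let $\eta>0$ and $g_1,\dots,g_K\in[0,M]^A$. Let $p_1$ be uniform on $A$ and
$p_{k+1}(a)\propto p_k(a)e^{-\eta g_k(a)}$. Then, for every distribution $u$ on $A$,
\[
  \sum_{k=1}^K(p_k-u)\dotp g_k\le\frac{\log|A|}{\eta}+\frac{\eta M^2K}{2}.
\]
\end{lemma}

\section{Setup and Overview of Results}\label{sec:setup}

\subsection{Online MDPs with Aggregate Bandit Feedback}

The model is that of \citet{cohen2021}. The learner knows $S$, $A$, $H$ and $K$, but not $P$.
An adversary fixes arbitrary loss functions $\ell_1,\dots,\ell_K$ in advance. In episode $k$ the
learner plays a policy $\pi_k$, and then observes the trajectory and its total loss $C_k$ under
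$\ell_k$. Let $L_k(\pi)$ be the expected total loss of $\pi$ under $\ell_k$, and let $\pi^\star$
minimize $\sum_kL_k(\pi)$. Note that $\pi^\star$ is not random. The regret is
\[
  \regret=\sum_{k=1}^K\bigl(L_k(\pi_k)-L_k(\pi^\star)\bigr).
\]

\begin{theorem}\label{thm:main}
For every $P$, $K$ and $\ell_1,\dots,\ell_K$, Algorithm~\ref{alg:main} with
$\eta=\sqrt{\log|A|/(8H^5|S||A|K)}$ satisfies
\[
  \E[\regret]\le 7H^{7/2}\sqrt{|S||A|K\log|A|}.
\]
It uses $O(H|S||A|)$ arithmetic operations and exponentials per episode.
\end{theorem}

\subsection{The Approach}

This subsection is motivation only. We regard an episode as a path through $2H$ nodes, and
pretend that every action node on it costs $C_k$ and every state node costs $H-C_k$. These costs
are observed and nonnegative. Conditioned on the respective visits, the mean costs of $x$ and of
$(x,a)$ add up to $H$ plus the advantage of $a$ at $x$ under $\pi_k$. These mean costs therefore
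give the same differences between policies as the true losses do.

We maintain a table $Z_k$ of estimated costs-to-go. When a node is visited, its entry is replaced
by its cost plus the entry of the next node on the path. The regret then splits into three parts
(Lemma~\ref{lem:decomposition}): the regret of exponential weights on the table, the errors of
the table along the learner's trajectories, and its errors along the trajectories of $\pi^\star$,
with a minus sign. The error in any one episode can be large. However, the errors along the
learner's trajectories are exactly the corrections made to the table, so their sum telescopes.
The errors along $\pi^\star$ are the same corrections divided by the learner's visit
probabilities, and the decay makes their sum telescope too, with the favorable sign
(Lemma~\ref{lem:telescope}).

\section{Algorithm and Analysis}\label{sec:algorithm}

\subsection{Optimism via a Decaying Table}

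\begin{algorithm}[ht]
\caption{Exponential Weights on a Decaying Table}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf input:} $\eta>0$. Let $M=2H^2$ and $\theta=e^{-\eta HM}$.
\STATE {\bf initialize:} $Z_1(v)=0$ for every node $v$, and $\pi_1(\cdot\mid x)$ uniform for
every $x$.
\FOR{$k=1,\dots,K$}
  \STATE {\bf play} $\pi_k$; observe the trajectory $(x_1,a_1,\dots,x_H,a_H,x_{H+1})$ and its
  total loss $C_k$.
  \STATE {\bf overwrite:} let $Z_k^+(v)=Z_k(v)$ at all unvisited nodes, and for $h\in[H]$ let
  \[
    Z_k^+(x_h)=H-C_k+Z_k(x_h,a_h),
    \qquad
    Z_k^+(x_h,a_h)=C_k+Z_k(x_{h+1}).
  \]
  \STATE {\bf decay:} $Z_{k+1}(v)=\theta\,Z_k^+(v)$ for every node $v$.
  \STATE {\bf update:} $\pi_{k+1}(a\mid x)\propto\pi_k(a\mid x)\,e^{-\eta Z_k(x,a)}$ for every
  $x$ and $a$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, $Z_k(x_{H+1})=0$ by our convention, and the policy is updated at
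every state node, whether or not it was visited. Each episode takes a constant number of
operations per node, which gives the running time in Theorem~\ref{thm:main}.

Write $\mu_k=\mu^{\pi_k}$ and $\mu^\star=\mu^{\pi^\star}$. Since $\pi_k$ gives every action
positive probability, $\mu_k(v)>0$ at every reachable node. The next lemma explains the choice of
$M$ and $\theta$.

\begin{lemma}\label{lem:stable}
For all $k$ and $v$, we have $Z_k(v),Z_k^+(v)\in[0,M]$ and $\mu_{k+1}(v)\ge\theta\mu_k(v)$.
\end{lemma}

\begin{proof}
Number the $2H$ positions on a path backwards, so that $(x_H,a_H)$ has position $1$ and $x_1$ has
position $2H$. An overwrite at position $j$ adds a number in $[0,H]$ to an entry at position
$j-1$, or to $0$ if $j=1$. By induction on $k$, the entries at position $j$ lie in
$[0,jH]\subseteq[0,M]$.

Consequently the normalizing sum in the policy update is at most $1$, and
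$\pi_{k+1}(a\mid x)\ge e^{-\eta M}\pi_k(a\mid x)$. By \eqref{eq:trajectory}, each trajectory is at
least $e^{-\eta HM}=\theta$ times as likely under $\pi_{k+1}$ as under $\pi_k$. Sum over the
trajectories that visit $v$.
\end{proof}

\subsection{Regret Analysis}

Let $\E_k$ denote expectation given the first $k-1$ episodes, which determine $\pi_k$, $\mu_k$ and
$Z_k$. There are finitely many possible histories, so all expectations below are finite. Define
the \emph{error} of the table at $v$ as the expected correction upon a visit:
\[
  \delta_k(v)=\E_k\bigl[Z_k^+(v)-Z_k(v)\bigm|\text{episode $k$ visits $v$}\bigr].
\]
Since $Z_k^+(v)=Z_k(v)$ when $v$ is not visited,
\begin{equation}\label{eq:drift}
  \mu_k(v)\,\delta_k(v)=\E_k\bigl[Z_k^+(v)-Z_k(v)\bigr].
\end{equation}
We first derive the theorem from Lemmas~\ref{lem:decomposition} and~\ref{lem:telescope}, and then
prove them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
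Summing Lemma~\ref{lem:decomposition} over $k$ gives
\[
  \regret
  =\underbrace{\sum_x\mu^\star(x)\sum_{k}
     \bigl(\pi_k(\cdot\mid x)-\pi^\star(\cdot\mid x)\bigr)\dotp Z_k(x,\cdot)}_{\text{(a)}}
  +\underbrace{\sum_v\sum_{k}\mu_k(v)\delta_k(v)}_{\text{(b)}}
  -\underbrace{\sum_v\mu^\star(v)\sum_{k}\delta_k(v)}_{\text{(c)}}.
\]
By Lemma~\ref{lem:stable}, we may apply Lemma~\ref{lem:hedge} at each $x$ on every realization.
Since $\sum_x\mu^\star(x)=H$, we get $\text{(a)}\le H\log|A|/\eta+\eta HM^2K/2$. By
Lemma~\ref{lem:telescope}, $\E[\text{(b)}]\le N(M+\eta HM^2K)$ and, as $\mu^\star$ is not random,
$\E[\text{(c)}]\ge0$. Put $B=\sqrt{|S||A|K\log|A|}$. Using $M=2H^2$, $N\le\frac32H|S||A|$ and
$N+\frac12\le2H|S||A|$, we obtain
\[
  \E[\regret]
  \le\frac{H\log|A|}{\eta}+8\eta H^6|S||A|K+3H^3|S||A|
  =\sqrt{32}\,H^{7/2}B+3H^3|S||A|.
\]
If $K\le7B$, the theorem follows from the trivial bound $\regret\le HK$. Otherwise
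$B=(K/B)\,|S||A|\log|A|>3|S||A|$, and the right-hand side is at most
$(\sqrt{32}+1)H^{7/2}B\le7H^{7/2}B$.
\end{proof}

The decomposition is an identity that holds for any table. It is the only place where we use that
$C_k$ is a sum of per-step losses.

\begin{lemma}\label{lem:decomposition}
For every $k$,
\[
  L_k(\pi_k)-L_k(\pi^\star)
  =\sum_x\mu^\star(x)\bigl(\pi_k(\cdot\mid x)-\pi^\star(\cdot\mid x)\bigr)\dotp Z_k(x,\cdot)
  +\sum_v\bigl(\mu_k(v)-\mu^\star(v)\bigr)\delta_k(v).
\]
\end{lemma}

\begin{proof}
Fix the first $k-1$ episodes. Given that episode $k$ visits $x=(h,s)$, let $W(x)$ be its expected
loss in steps $1,\dots,h-1$, and let $V(x)$ be its expected loss in steps $h,\dots,H$. Let
$\bar\ell(x,a)=\sum_{s'}P(s'\mid s,a,h)\,\ell_k(h,s,a,s')$. Given a visit to $x$, the rest of the
trajectory, including the action taken at $x$, is independent of the part before $x$. Hence
\[
  \E_k[C_k\mid x\text{ visited}]=W(x)+V(x),
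  \qquad
  \E_k[C_k\mid(x,a)\text{ visited}]=W(x)+\bar\ell(x,a)+PV(x,a).
\]
Set $F(x)=V(x)+Z_k(x)$. By the overwrite rule,
\begin{align*}
  \delta_k(x)&=H-W(x)-F(x)+\pi_k(\cdot\mid x)\dotp Z_k(x,\cdot),\\
  \delta_k(x,a)&=W(x)+\bar\ell(x,a)+PF(x,a)-Z_k(x,a).
\end{align*}
Adding the two lines cancels $W$:
\[
  \delta_k(x)+\delta_k(x,a)
  =H+\bar\ell(x,a)+\bigl[PF(x,a)-F(x)\bigr]
   +\bigl[\pi_k(\cdot\mid x)\dotp Z_k(x,\cdot)-Z_k(x,a)\bigr].
\]
Sum this over the pairs $(x_h,a_h)$ of a trajectory of an arbitrary policy $\pi$, and take the
expectation over that trajectory. As $PF(x_h,a_h)$ and $F(x_{h+1})$ have the same mean and
$F(x_{H+1})=0$, the first bracket contributes $-F(x_1)$. Thus
\[
  \sum_v\mu^\pi(v)\,\delta_k(v)
  =H^2+L_k(\pi)-F(x_1)
  +\sum_x\mu^\pi(x)\bigl(\pi_k(\cdot\mid x)-\pi(\cdot\mid x)\bigr)\dotp Z_k(x,\cdot).
\]
For $\pi=\pi_k$ the last sum vanishes. Subtracting the equation for $\pi=\pi^\star$ from the one
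for $\pi=\pi_k$ proves the lemma.
\end{proof}

It remains to bound the errors. Part (i) below says that the table is optimistic on average at
every node, however rarely the learner visits it. Part (ii) says that this optimism costs the
learner little.

\begin{lemma}\label{lem:telescope}
For every reachable node $v$,
\[
  \textup{(i)}\quad\E\Biggl[\sum_{k=1}^K\delta_k(v)\Biggr]\ge0,
  \qquad\qquad
  \textup{(ii)}\quad\E\Biggl[\sum_{k=1}^K\mu_k(v)\,\delta_k(v)\Biggr]\le M+\eta HM^2K.
\]
\end{lemma}

\begin{proof}
We omit the argument $v$. By Lemma~\ref{lem:stable},
$Z_k^+/\mu_k=Z_{k+1}/(\theta\mu_k)\ge Z_{k+1}/\mu_{k+1}$. Dividing \eqref{eq:drift} by $\mu_k$ and
using $Z_1=0$, we get
\[
  \E\Biggl[\sum_{k=1}^K\delta_k\Biggr]
  =\E\Biggl[\sum_{k=1}^K\frac{Z_k^+-Z_k}{\mu_k}\Biggr]
  \ge\E\Biggl[\sum_{k=1}^K\biggl(\frac{Z_{k+1}}{\mu_{k+1}}-\frac{Z_k}{\mu_k}\biggr)\Biggr]
  =\E\biggl[\frac{Z_{K+1}}{\mu_{K+1}}\biggr]\ge0.
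\]
For (ii), substitute $Z_k^+=Z_{k+1}+(1-\theta)Z_k^+$ in \eqref{eq:drift}:
\[
  \E\Biggl[\sum_{k=1}^K\mu_k\delta_k\Biggr]
  =\E\Biggl[Z_{K+1}+(1-\theta)\sum_{k=1}^KZ_k^+\Biggr]
  \le M+(1-\theta)MK.
\]
Finally, $1-\theta\le\eta HM$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2020)]{cai2020}
Q.~Cai, Z.~Yang, C.~Jin, and Z.~Wang.
Provably efficient exploration in policy optimization.
In \emph{ICML}, 2020.

\bibitem[Cohen et~al.(2021)]{cohen2021}
A.~Cohen, H.~Kaplan, T.~Koren, and Y.~Mansour.
Online Markov decision processes with aggregate bandit feedback.
In \emph{COLT}, 2021. arXiv:2102.00490.

\bibitem[Efroni et~al.(2021)]{efroni2021}
Y.~Efroni, N.~Merlis, and S.~Mannor.
Reinforcement learning with trajectory feedback.
In \emph{AAAI}, 2021.

\bibitem[Even-Dar et~al.(2009)]{evendar2009}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour.
Online Markov decision processes.
\emph{Mathematics of Operations Research}, 34(3):726--736, 2009.

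\bibitem[Freund and Schapire(1997)]{freund1997}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Ito et~al.(2025)]{ito2025}
S.~Ito, K.~Jamieson, H.~Luo, A.~Maiti, and T.~Tsuchiya.
Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback.
In \emph{NeurIPS}, 2025. arXiv:2510.17103.

\bibitem[Kulkarni et~al.(2026)]{kulkarni2026}
A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai.
Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$
dependencies in tabular and linear AMDPs.
arXiv:2611.17214, 2026.

\bibitem[Lancewicki and Mansour(2025)]{lancewicki2025}
T.~Lancewicki and Y.~Mansour.
Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback.
In \emph{ICML}, 2025. arXiv:2502.04004.

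\bibitem[Levy et~al.(2026)]{levy2026}
O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour.
Improved regret in adversarial MDPs via model-free self-normalized policy optimization.
arXiv:2611.36067, 2026.

\bibitem[Liu et~al.(2026)]{liu2026}
H.~Liu, C.-Y. Wei, and H.~Zhou.
A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with
(aggregate) bandit feedback.
arXiv:2610.30801, 2026.

\bibitem[Maiti et~al.(2025)]{maiti2025}
A.~Maiti, Z.~Fan, K.~Jamieson, L.~J. Ratliff, and G.~Farina.
Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit
feedback against adaptive adversaries.
In \emph{COLT}, 2025.

\bibitem[Neu and Bart\'ok(2016)]{neu2016}
G.~Neu and G.~Bart\'ok.
Importance weighting without importance weights: An efficient algorithm for combinatorial
semi-bandits.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Rummery and Niranjan(1994)]{rummery1994}
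G.~A. Rummery and M.~Niranjan.
On-line Q-learning using connectionist systems.
Technical report, Cambridge University Engineering Department, 1994.

\bibitem[Shani et~al.(2020)]{shani2020}
L.~Shani, Y.~Efroni, A.~Rosenberg, and S.~Mannor.
Optimistic policy optimization with bandit feedback.
In \emph{ICML}, 2020. arXiv:2002.08243.

\bibitem[Sutton(1990)]{sutton1990}
R.~S. Sutton.
Integrated architectures for learning, planning, and reacting based on approximating dynamic
programming.
In \emph{ICML}, 1990.

\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\log z\le z-1$ for $z>0$, every action $a$ satisfies
\[
  \log\frac{p_{k+1}(a)}{p_k(a)}
  =-\eta g_k(a)-\log\sum_{b\in A}p_k(b)e^{-\eta g_k(b)}
  \ge\eta\bigl(p_k\dotp g_k-g_k(a)\bigr)-\frac{\eta^2M^2}{2}.
\]
Summed over $k$, the left-hand side equals $\log\bigl(p_{K+1}(a)/p_1(a)\bigr)\le\log|A|$. Divide by
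$\eta$ and average over $a\sim u$.
\end{proof}

\end{document}
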